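\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\allowdisplaybreaks

\DeclareMathOperator{\mean}{\mathbf{E}}
\newcommand{\boole}[1]{\mathbf{1}\{#1\}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Switched Multiperiodic Processes:\\
  Mixing Sources with a Prescribed Sublinear Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  D\k{e}bowski's multiperiodic processes are ergodic and have block
  entropy $t^{\beta+o(1)}$, but they use an infinite alphabet and are not
  mixing. He asked for an elementary mixing source with zero entropy rate
  and such a power law. We answer this question by arranging periodic
  clocks in a binary tree. The resulting process is mixing of all orders
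  and obeys the laws of Zipf, Heaps, and Hilberg. We then make Hilberg's
  law exact: for each $\beta\in(0,1)$, some process over a finite alphabet
  is mixing of all orders and has block entropy equal to $t^\beta$ for
  every $t$. The same holds for any nondecreasing sequence that starts at
  zero and has second differences at most $-\kappa t^{\epsilon-2}$, where
  $\kappa,\epsilon>0$. The statement fails for every $\epsilon<0$.
\end{abstract}

\section{Introduction}

Hilberg's law \cite{Hilberg} is the hypothesis that the block entropy of
natural language grows like a power of the block length. In its original
form, it entails a zero entropy rate. Simple stationary sources with this
behavior are scarce. D\k{e}bowski \cite{Multi} constructed, for each
$\alpha>1$, an ergodic process $(K_t)_{t\in\mathbb Z}$ over the natural
numbers such that
\begin{align}
  \label{Old}
  P(K_0=k)\asymp k^{-\alpha},\qquad
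  \mean V_t\asymp t^{1/\alpha},\qquad
  H(K_1^t)=t^{1/\alpha+o(1)},
\end{align}
where $V_t:=\#\{K_1,\ldots,K_t\}$. These are the laws of Zipf, Heaps, and
Hilberg. His processes, called multiperiodic, are not mixing, and he posed
the problem of finding a simple mixing source with Hilberg's law and zero
entropy rate.

We use the following notation. We write $X_j^k:=(X_j,\ldots,X_k)$.
Logarithms are binary, $H$ is the Shannon entropy, $I$ is the mutual
information, and $H_2(p)$ is the entropy of a Bernoulli($p$) variable.
Relation $\asymp$ means equality up to bounded positive factors. The
\emph{curvature} of a sequence $(f(t))_{t\ge0}$ is
\begin{align}
  c_m(f):=2f(m)-f(m-1)-f(m+1),\qquad m\ge1.
\end{align}
If $f$ is concave and nondecreasing and $f(0)=0$, then
\begin{align}
  \label{Represent}
  f(t)=ht+\sum_{m=1}^\infty c_m(f)\min\{t,m\},\qquad
  h:=\lim_{t\to\infty}\frac{f(t)}{t}.
\end{align}
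For a stationary process $X$ with $H(X_0)<\infty$, the curvature of
$t\mapsto H(X_1^t)$ is $c_m(X):=I(X_0;X_m|X_1^{m-1})$, and $h$ is the
entropy rate. The process is \emph{mixing of all orders} if the joint law
of any fixed number of blocks of fixed lengths tends to the product law as
the distances between the blocks tend to infinity. This property passes to
stationary codings and to finite independent products.

Our main result, Theorem \ref{theoExact}, concerns nondecreasing sequences
$f$ with $f(0)=0$ such that, for some $\kappa,\epsilon>0$,
\begin{align}
  \label{Condition}
  c_m(f)\ge\kappa m^{\epsilon-2}\quad\text{for all }m\ge1.
\end{align}
For each such $f$, we construct a stationary process over a \emph{finite}
alphabet which is \emph{mixing of all orders} and satisfies
\begin{align}
  \label{Exact}
  H(X_1^t)=f(t)\quad\text{for all }t\ge1.
\end{align}
Condition (\ref{Condition}) holds for $f(t)=at^\beta$ with any $a>0$ and
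$\beta\in(0,1)$. It continues to hold when we add any concave
nondecreasing sequence that starts at zero, however irregular.

The construction rests on an elementary mechanism, which we call the
switched multiperiodic process. Clocks sit at the vertices of a binary
tree. Each of them reads a random periodic tape and passes its ticks to
one of its two children. Rare symbols on the tape redirect the ticks to
the other child. This mechanism alone solves D\k{e}bowski's problem. In
Theorem \ref{theoZipf}, it yields an explicit process, mixing of all orders
at a polynomial rate, that satisfies (\ref{Old}) with
$P(K_0=k)=k^{-\alpha}/\zeta(\alpha)$. Theorem \ref{theoAll} combines the
two results into a single mixing source with the Zipf and Heaps exponents
of (\ref{Old}) and with $H(K_1^t)=at^{1/\alpha}$ for all $t$.

Two observations lead to (\ref{Exact}). First, the curvature of a switched
process is a weighted sum of the probabilities that a tape cell is read
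again after exactly $m$ steps. Random switching spreads these waiting
times so evenly that the curvature is at most $m^{1/\alpha-2+o(1)}$. For
a large $\alpha$, mixing therefore consumes only a small part of the
curvature allowed by (\ref{Condition}). Second, a word of $m$ independent
letters, repeated periodically, contributes curvature at lag $m$ only. We
attach such words to the clocks, encode everything in a finite alphabet,
and cancel the remaining errors by a fixed point argument.

\paragraph{Organization of the article.}
Section \ref{secContext} reviews earlier work. Section \ref{secSwitched}
presents the construction and the proofs. Section \ref{secConclusion}
lists what remains open.

\section{Research context}
\label{secContext}

\subsection{Power laws for block entropy}

\paragraph{Models of language.}
The shape of the block entropy curve, including its second differences, is
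discussed by Crutchfield and Feldman \cite{CF}. D\k{e}bowski's Santa Fe
processes obey Hilberg's law with an added linear term, and some of them
are mixing \cite{SantaFe}. A zero entropy rate is attained by his random
hierarchical association (RHA) processes \cite{RHA} and by multiperiodic
processes \cite{Multi}. The latter are the closest predecessor of this
work. We take from \cite{Multi} the idea of a hierarchy of periodic clocks
and the method of computing entropy by counting the random seeds revealed
in a sample. The influence between our clocks runs in the opposite
direction: rare symbols control frequent ones. Mixtures of periodic
sequences with many different periods were used to obtain unbounded excess
entropy by Travers and Crutchfield \cite{TC}.

\paragraph{Ergodic theory.}
Systems with an intermediate growth of entropy were built by Ferenczi and
Park \cite{FP} and by Dou, Huang, and Park \cite{DHP}. Blume \cite{Blume}
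realized prescribed concave rates, in the sense of an upper limit, by
rank-one systems. Zatitskii showed that every positive nondecreasing
subadditive sequence is a scaling entropy sequence of an ergodic system,
see \cite[Theorem 3.14]{VVZ}. These results prescribe asymptotic growth,
often for isomorphism invariants. Our aim is to prescribe every value of
the block entropy of one mixing process.

\paragraph{Random sceneries.}
Given the higher levels, each level of our process is an independent
coloring of a partition of time. It is thus a generalized divide and color
model in the sense of Steif and Tykesson \cite{ST}. Slow exploration of a
random scenery as a source of sublinear entropy appears in Aaronson
\cite{Aaronson} and in Dou and Park \cite{DP}. The use of random delays to
obtain mixing with zero entropy goes back to Ornstein \cite{Ornstein}.

\subsection{What can be asked for?}
\label{secLimits}

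\paragraph{Meaning of mixing.}
The term ``strong mixing'' has two meanings \cite{Bradley}, and only the
ergodic-theoretic one is possible here. If $h=0$, then
$H(X_0|X_{-\infty}^{-n})\le nh=0$ for every $n$. So $X_0$ is a function of
the arbitrarily remote past, and Rosenblatt's mixing condition forces it
to be constant.

\paragraph{The exponent.}
A mixing process over a finite alphabet satisfies
$H(X_1^t,X_{d+1}^{d+t})\to2H(X_1^t)$ as $d\to\infty$. Its block entropy is
therefore zero or unbounded. For $\epsilon<0$, the sequence
$\sum_m m^{\epsilon-2}\min\{t,m\}$ is bounded, nonzero, and satisfies the
inequality in (\ref{Condition}). Hence the main result fails for every
$\epsilon<0$.

\subsection{Road map of examples}

The table compares sources that obey some form of Hilberg's law.
\begin{center}
\small
\begin{tabular}{lccccc}
  class & alphabet & $h=0$ & mixing & power law & reference\\
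  \hline
  mixing Santa Fe & countable & no & \checkmark & asymptotic & \cite{SantaFe}\\
  RHA & finite & \checkmark & not shown & asymptotic & \cite{RHA}\\
  multiperiodic & countable & \checkmark & no & asymptotic & \cite{Multi}\\
  switched & countable & \checkmark & all orders & asymptotic
    & Theorem \ref{theoZipf}\\
  coded switched & finite & \checkmark & all orders & exact
    & Theorem \ref{theoExact}
\end{tabular}
\end{center}

\section{Switched multiperiodic processes}
\label{secSwitched}

We first define the processes. Next we study the times at which a given
clock is active, which yields mixing. We then compute block entropies,
before and after coding in a finite alphabet. The results announced in the
introduction are derived last, as examples.

\subsection{Definition}

Fix $\alpha>1$, rates $\rho_j\in(0,1)$, and integer periods
$1\le\pi_1\le\pi_2\le\ldots$ such that
\begin{align}
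  \rho_j\asymp2^{-\alpha j},\qquad \log\pi_j=(\alpha+1+o(1))j.
\end{align}
The letter $C$ denotes constants that may depend on these parameters. A
quantity is \emph{negligible} in $m$, written $O(m^{-\infty})$, if it is
$O(m^{-p})$ for every $p$. An event is negligible if its probability is.
Put
\begin{align}
  i(m):=\min\{j\ge1:\pi_j>m\},\qquad \gamma:=\frac{1}{2\alpha(\alpha+1)}.
\end{align}
Since $i(m)=(1+o(1))(\log m)/(\alpha+1)$, we have
\begin{align}
  \label{Scales}
  m\rho_{i(m)}=m^{1/(\alpha+1)+o(1)},\qquad
  2^{i(m)}m^{-1/\alpha}\le Cm^{-\gamma}.
\end{align}

\begin{definition}[tapes]
  A tape of level $j\ge1$ is a stationary sequence
  $(\Sigma_{j,n})_{n\ge1}$ over a finite alphabet that contains the blank
  symbol $0$. Some non-blank symbols are designated as marks. We require
  that $\sum_jP(\Sigma_{j,1}\ne0)<\infty$ and that the indicators of marks
  at level $j$ be $\pi_j$ independent Bernoulli$(\rho_j)$ variables,
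  repeated periodically. The residue classes of positions modulo $\pi_j$
  are called cells. The tapes are called plain if all non-blank symbols
  are marks and the tape of level $j$ consists of $\pi_j$ independent
  symbols with a law $\nu_j$, repeated periodically.
\end{definition}

A \emph{clock} of level $j$ has an address $u=(u_{j+1},u_{j+2},\ldots)$,
which is a binary sequence with finitely many ones. Its children are the
clocks $(0,u)$ and $(1,u)$ of level $j-1$. Each clock of level $j\ge1$ owns
an independent copy $(\Sigma^u_{j,n})_{n\ge1}$ of the tape and a switch,
initially set to $0$. On receiving a tick, the clock reads its next symbol,
flips its switch if that symbol is a mark, and passes the tick to the child
indicated by the switch. Clocks that receive no tick stand still.

\begin{definition}[switched multiperiodic process]
  For $t\ge1$, the active clocks $u_j(t)$, the symbols $S_{j,t}$, and the
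  indicators $Y_{j,t}:=\boole{S_{j,t}\text{ is a mark}}$ are given by
  \begin{align}
    T_j(t)&:=\{1\le s\le t:u_j(s)=u_j(t)\},\\
    S_{j,t}&:=\Sigma^{u_j(t)}_{j,\#T_j(t)},\\
    u_{j-1}(t)&:=\Bigl(\sum_{s\in T_j(t)}Y_{j,s}\bmod 2,\ u_j(t)\Bigr),
  \end{align}
  with $u_j(t)=(0,0,\ldots)$ for all large $j$. The process is
  $S_t:=(S_{j,t})_{j\ge1}$. It is called plain if its tapes are plain.
\end{definition}

The recursion has a unique solution almost surely. Indeed, by the
Borel--Cantelli lemma, the first $t$ symbols of the clock with address zero
are blank at all large levels, and from there we solve downwards. Each
$S_t$ has finitely many non-blank entries. The array
$S_{>j}:=(S_{i,t})_{i>j,t\ge1}$ depends only on the tapes above level $j$.
For a set of times $J$, we write $S_{j,J}$, $S_{>j,J}$, and $Y_{>j,J}$ for
the corresponding subarrays. The marks $Y_t:=(Y_{j,t})_{j\ge1}$ always form
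a plain process. We write $s\sim_jt$ if $u_j(s)=u_j(t)$.

\begin{theorem}
  \label{theoBasic}
  Every switched multiperiodic process has these properties:
  \begin{enumerate}
  \item For $s<t$, whether $s\sim_jt$ is decided by $Y_{>j,(s,t]}$,
    through a translation-invariant rule. The relation holds if this array
    is zero.
  \item Let $J$ be an interval. Given $S_{>j}$, the words read at level
    $j$ along the $\sim_j$-classes of $J$ are independent, and each is
    distributed as an initial segment of the tape.
  \item On any interval of at most $m+1$ times, the variables $Y_{j,t}$
    with $j\ge i(m)$ are independent Bernoulli$(\rho_j)$ variables.
  \item The process is stationary.
  \end{enumerate}
\end{theorem}
\begin{proof}
  We have $s\sim_{j-1}t$ if and only if $s\sim_jt$ and the number of
  $r\in(s,t]$ with $r\sim_jt$ and $Y_{j,r}=1$ is even. Downward induction
  gives claim 1. Claim 2 holds because the tapes of level $j$ are
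  stationary, mutually independent, and independent of $S_{>j}$. In claim
  3, no cell is read twice, so the marks at each level are independent of
  one another and of all higher levels.

  Let $\delta_j$ be the total variation distance between the laws of
  $S_{>j,J}$ and $S_{>j,J+1}$. By claims 1 and 2, level $j$ is added to
  both arrays by the same probability kernel. Hence
  $\delta_{j-1}\le\delta_j$. Both arrays are blank with probability
  tending to one as $j\to\infty$, so $\delta_0=0$.
\end{proof}

We extend the process to $t\in\mathbb Z$ by stationarity.

\subsection{Statistics}

Let $\mathcal C_j$ be the clock of level $j$ that is active at time $1$.
We number its ticks $0,1,2,\ldots$ and let $\eta_{j,r}$ indicate a mark at
tick $r$. Since $\mathcal C_j$ is selected by the higher tapes, its tape
has the reference law and is independent of all higher tapes. Tick $r$ of
$\mathcal C_j$ is passed to $\mathcal C_{j-1}$ if and only if
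$\eta_{j,1}+\ldots+\eta_{j,r}$ is even.

\subsubsection{Occupation times}

For $k\le j$, let $L_{k,j}(t)$ count those of the first $t$ ticks of
$\mathcal C_j$ that reach $\mathcal C_k$. Let $L_{k,\infty}(t)$ count the
times $s\in[1,t]$ with $s\sim_k1$.

\begin{theorem}
  \label{theoOccupation}
  For $k\le j\le\infty$, we have
  $\mean L_{k,j}(t)\le C2^k(t2^{-j}+t^{1-1/\alpha})$.
\end{theorem}
\begin{proof}
  During ticks $1,\ldots,r$ of $\mathcal C_n$, the number of cells read an
  odd number of times equals the distance $d(r)$ from $r$ to
  $2\pi_n\mathbb Z$. So tick $r$ is passed to $\mathcal C_{n-1}$ with
  probability $\frac12+\frac12(1-2\rho_n)^{d(r)}$. Moreover,
  \begin{align}
    \sum_{r=0}^{g-1}|1-2\rho_n|^{d(r)}\le\frac{C(1+g/\pi_n)}{\rho_n}.
  \end{align}
  Variable $L_{n,j}(t)$ is independent of the tape of $\mathcal C_n$. Thus
  $x_n:=2^{-n}\mean L_{n,j}(t)$ satisfies
  \begin{align}
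    x_{n-1}\le\Bigl(1+\frac{C}{\pi_n\rho_n}\Bigr)x_n+C2^{(\alpha-1)n}.
  \end{align}
  Since $\sum_n1/(\pi_n\rho_n)<\infty$ and $x_n\le t2^{-n}$, iteration
  gives $x_k\le C(t2^{-n}+2^{(\alpha-1)n})$ for $k\le n\le j$. We take
  $n=\min\{j,\lceil(\log t)/\alpha\rceil\}$. If this $n$ is less than $k$,
  the claim follows instead from $L_{k,j}(t)\le t$.
\end{proof}

\subsubsection{Waiting times}

For $g\ge1$, let $1+G_{k,g}$ be the time of tick $g$ of $\mathcal C_k$. The
next estimate bounds individual probabilities of this waiting time. It is
the source of our control of curvature.

\begin{theorem}
  \label{theoWaiting}
  If $m\ne g$ or $k<i(m)$, then
  \begin{align}
    \label{Gap}
    P(G_{k,g}=m)\le Cg2^{-k}m^{1/\alpha-2}+e^{-m\rho_{i(m)}}.
  \end{align}
  If $k<i(m)$, then also
  \begin{align}
    \label{Return}
    P(1\sim_k1+m)\le C2^km^{-1/\alpha}.
  \end{align}
\end{theorem}
\begin{proof}
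  Let $\tau_j(g)\ge g$ be the $g$-th value of $r\ge1$ for which
  $\eta_{j,1}+\ldots+\eta_{j,r}$ is even. Tick $g$ of $\mathcal C_{j-1}$ is
  tick $\tau_j(g)$ of $\mathcal C_j$, and the random functions $\tau_j$ are
  independent. We need three facts about them.

  First, let $b_0$ be an independent fair bit and
  $b_r:=b_0+\eta_{j,1}+\ldots+\eta_{j,r}\bmod2$. The sequence $(b_r)$ is
  stationary. Kac's lemma \cite{Kac}, in its form without ergodicity, says
  that given $b_0=0$ the successive return times to $0$ are identically
  distributed with mean at most $1/P(b_0=0)$. Hence
  \begin{align}
    \label{TauMean}
    \mean\tau_j(g)\le2g.
  \end{align}
  Second, for $j\ge i(m)$ the variables $\eta_{j,1},\ldots,\eta_{j,m}$ are
  independent, so
  \begin{align}
    \label{TauStay}
    P(\tau_j(m)=m)=(1-\rho_j)^m\le e^{-m\rho_j}.
  \end{align}
  Third, for such $j$ we may compute $P(\tau_j(g)=m)$ as if all
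  $\eta_{j,r}$ were independent. Then $\tau_j(g)$ is a sum of $g$
  independent return times, each taking a value $n\ge2$ with probability
  $\rho_j^2(1-\rho_j)^{n-2}$. If the sum equals $m>g$, some term is at
  least $2$. A union bound over this term, conditionally on the others,
  gives
  \begin{align}
    \label{TauJump}
    P(\tau_j(g)=m)\le g\rho_j^2,\qquad g<m,\ j\ge i(m).
  \end{align}

  Put $G^{(k)}_g:=g$ and $G^{(j)}_g:=\tau_j(G^{(j-1)}_g)$ for $j>k$. If
  $G_{k,g}=m$, this nondecreasing sequence is eventually equal to $m$.
  Consider the first $j\ge k$ with $G^{(j)}_g=m$. If $j<i(m)$, then
  $\tau_{i(m)}(m)=m$. Otherwise $j>k$ by our assumption, and the event
  \begin{align}
    E_{j,g}:=\{G^{(j-1)}_g<m,\ \tau_j(G^{(j-1)}_g)=m,\ \tau_{j+1}(m)=m\}
  \end{align}
  occurs. By independence, (\ref{TauStay}), and (\ref{TauJump}),
  \begin{align}
    P(E_{j,g})\le\rho_j^2e^{-m\rho_{j+1}}
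    \mean\bigl(G^{(j-1)}_g\boole{G^{(j-1)}_g<m}\bigr).
  \end{align}
  For $|s|\le1$, we have
  \begin{align}
    \label{Sum}
    \sum_j2^{sj}\rho_j^2e^{-m\rho_{j+1}}\le Cm^{s/\alpha-2},
  \end{align}
  because the terms decay at least geometrically on both sides of
  $j=(\log m)/\alpha$. By (\ref{TauMean}),
  $\mean G^{(j-1)}_g\le g2^{j-1-k}$. Summing over $j$ proves (\ref{Gap}).

  The event $1\sim_k1+m$ is the union of the events $G_{k,g}=m$ over $g$.
  By Theorem \ref{theoOccupation},
  \begin{align}
    \sum_g\mean\bigl(G^{(j-1)}_g\boole{G^{(j-1)}_g<m}\bigr)
    \le m\mean L_{k,j-1}(m)\le C2^k(m^22^{-j}+m^{2-1/\alpha}).
  \end{align}
  So (\ref{Sum}) gives $\sum_{j,g}P(E_{j,g})\le C2^km^{-1/\alpha}$. The
  remaining event $\tau_{i(m)}(m)=m$ does not depend on $g$ and is
  negligible by (\ref{Scales}). This proves (\ref{Return}).
\end{proof}

Let $R_{k,g}(t)$ count the times $s\in[1,t]$ that are $\sim_k$-equivalent
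to fewer than $g$ times in $(s,t]$. In particular, $R_{k,1}(t)$ is the
number of clocks of level $k$ used during $[1,t]$, and $R_{k,\pi_k}(t)$ is
the number of their cells that are read.

\begin{theorem}
  \label{theoRange}
  We have $\mean R_{k,g}(t)=o(t)$, and the curvature of this sequence at
  $m$ equals $P(G_{k,g}=m)$.
\end{theorem}
\begin{proof}
  By stationarity, $\mean R_{k,g}(t)=\sum_{r=0}^{t-1}P(G_{k,g}>r)$, which
  gives the curvature. For $j\ge k$, we have
  $R_{k,g}(t)\le g2^{j-k}R_{j,1}(t)$. The active clock of level $j$ changes
  only at marks above level $j$, so
  $\mean R_{j,1}(t)\le1+Ct2^{-\alpha j}$. We divide by $t$, let
  $t\to\infty$, and then let $j\to\infty$.
\end{proof}

\subsubsection{Mixing}

Distant blocks depend on one another only if they share a clock. At low
levels this is unlikely, whereas high levels are usually blank.

\begin{theorem}
  \label{theoMixing}
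  Every switched multiperiodic process is mixing of all orders. For a plain
  process, blocks of total length $L$ at mutual distances at least $d$ have
  a joint law within $CL^2d^{-\gamma}$ of the product law in total
  variation.
\end{theorem}
\begin{proof}
  Let $J_1,\ldots,J_r$ be the intervals. Let $\delta_j$ be the distance
  between the joint law of $S_{>j,J_1},\ldots,S_{>j,J_r}$ and the product
  of their laws. Let $E_j$ be the event that some clock of level $j$ is
  active in two different intervals. Given $S_{>j}$ and outside $E_j$, the
  blocks $S_{j,J_a}$ are independent, and each is drawn from the kernel of
  Theorem \ref{theoBasic} applied to $S_{>j,J_a}$. Hence
  $\delta_{j-1}\le\delta_j+P(E_j)$. By (\ref{Return}) and (\ref{Scales}),
  \begin{align}
    \delta_0\le\sum_{j<i(d)}CL^22^jd^{-1/\alpha}+\delta_{i(d)-1}
    \le CL^2d^{-\gamma}+L\sum_{j\ge i(d)}P(\Sigma_{j,1}\ne0).
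  \end{align}
  The last sum tends to zero. For plain tapes, it is at most
  $C\rho_{i(d)}\le Cd^{-\gamma}$.
\end{proof}

\subsubsection{Number of marks}

For coding, we need to know that marks do not accumulate. Given an offset
$j_0\ge1$, let $\lambda_t$ be the largest $j>j_0$ with $Y_{j,t}=1$, and let
$\lambda_t:=0$ if there is none.

\begin{theorem}
  \label{theoLoad}
  Fix $b>0$. Uniformly in all $j_0$ such that
  $b\sum_{j>j_0}j\rho_j\le1/2$,
  \begin{align}
    P\Bigl(b\sum_{t=1}^r\lambda_t\ge r\Bigr)=O(r^{-\infty}).
  \end{align}
\end{theorem}
\begin{proof}
  Let $r$ be large, let $k:=i(r)-1$, and let $L$ be the size of the largest
  $\sim_k$-class in $[1,r]$. For $t_0\le\ldots\le t_p$ in $[1,r]$, the
  events $t_{a-1}\sim_kt_a$ are independent by claims 1 and 3 of Theorem
  \ref{theoBasic}. Summing over these times, with $t_0$ the first element
  of the class, we get from Theorem \ref{theoOccupation} and (\ref{Scales})
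  that
  \begin{align}
    \mean L^p\le r\,p!\,(\mean L_{k,\infty}(r))^p\le r\,p!\,(Cr^{1-\gamma})^p.
  \end{align}
  As $p$ is arbitrary, the event $L>r^{1-\gamma/2}$ is negligible.

  Given $S_{>j}$, the sum $\sum_{t\le r}Y_{j,t}$ is a combination of
  independent Bernoulli$(\rho_j)$ variables, one per cell, with weights
  $v_a$ that add up to $r$. The weights are at most $L$ if $j\le k$, and at
  most $1$ otherwise. By Hoeffding's inequality \cite{Hoeffding}, the sum
  exceeds its mean by $x$ with probability at most
  $\exp(-2x^2/\sum_av_a^2)$. For $x=r^{1-\gamma/8}$ and weights at most
  $r^{1-\gamma/2}$, this is at most $\exp(-2r^{\gamma/4})$. We apply this
  bound to all $j\le\log^2r$. The occurrence of any higher mark in $[1,r]$
  is negligible. Thus, outside a negligible event,
  \begin{align*}
    b\sum_{t\le r}\lambda_t\le b\sum_{j>j_0}j\sum_{t\le r}Y_{j,t}
    \le\frac r2+br^{1-\gamma/8}\log^4r<r. \tag*{\qedhere}
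  \end{align*}
\end{proof}

\subsection{Information}

\subsubsection{Block entropy}

A sample of a plain process reveals exactly the cells that have been read.

\begin{theorem}
  \label{theoEntropy}
  A plain process with $\sum_jH(\nu_j)<\infty$ has zero entropy rate and
  satisfies
  \begin{align}
    \label{PlainEntropy}
    H(S_1^t)&=\sum_jH(\nu_j)\mean R_{j,\pi_j}(t),\\
    \label{PlainCurvature}
    c_m(S)&\le Cm^{1/\alpha-2}\sum_{j<i(m)}2^{-j}\pi_jH(\nu_j).
  \end{align}
  The same holds for $S_{>j_0}$, with the sums restricted to $j>j_0$.
\end{theorem}
\begin{proof}
  By Theorem \ref{theoBasic},
  $H(S_{j,[1,t]}|S_{>j,[1,t]})=H(\nu_j)\mean R_{j,\pi_j}(t)$. Also
  $H(S_{>k,[1,t]})\le t\sum_{j>k}H(\nu_j)\to0$ as $k\to\infty$. The chain
  rule gives (\ref{PlainEntropy}). By Theorem \ref{theoRange} and dominated
  convergence, the entropy rate is zero and
  $c_m(S)=\sum_jH(\nu_j)P(G_{j,\pi_j}=m)$. The terms with $j\ge i(m)$
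  vanish since $G_{j,\pi_j}\ge\pi_j$. To the others we apply (\ref{Gap}),
  whose negligible term can be absorbed because $\inf_j2^{-j}\pi_j>0$.
\end{proof}

We will also use a standard continuity bound, of the kind studied in
\cite{AF}. It does not depend on the number of values of the condition.

\begin{lemma}
  \label{lemContinuity}
  Let discrete pairs $(X,W)$ and $(X',W')$ differ with probability at most
  $\delta\le1/2$, and let $X$ and $X'$ take at most $q$ values. Then
  \begin{align}
    |H(X|W)-H(X'|W')|\le H_2(\delta)+\delta\log q.
  \end{align}
\end{lemma}
\begin{proof}
  Let $E$ indicate that the pairs differ. Conditioning additionally on $E$
  lowers each entropy by an amount in $[0,H_2(\delta)]$. After this, the
  contributions of $E=0$ coincide, and those of $E=1$ lie in
  $[0,\delta\log q]$.
\end{proof}

In particular, if $\log q=O(m)$, then changes on an event negligible in $m$
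have a negligible effect on entropies.

\subsubsection{Coding in a finite alphabet}

Here and in Section \ref{secCurvature}, we take an integer $\alpha\ge2$,
$\rho_j=2^{-\alpha j}$, and $\pi_j=2^{(\alpha+1)j}$, including $\pi_0=1$.
We fix a finite alphabet $A$. The remaining parameters are an offset $j_0$,
a law $\nu$ on $A$, and a probability vector $(p_n)_{n\ge0}$ of one of two
kinds:
\begin{enumerate}
\item[(a)] $p_n=1$ for a single $n\ge1$;
\item[(b)] $p_n=0$ for $1\le n\le\pi_{j_0}$.
\end{enumerate}
All constants below, including those in $O(\cdot)$, depend only on $\alpha$
and $A$.

\paragraph{Labels.}
Put $w_n:=p_n/(p_0+\ldots+p_n)$, where $0/0:=0$. Then $\sum_nw_n<\infty$.
For $n\ge1$, each clock of level $j_0+n$ independently receives a
\emph{label} with probability $w_n$. The label is a word of $n$ independent
letters with law $\nu$. Labels are independent of the marks. At each tick of
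its clock, the label undergoes the rotation $\sigma$ that moves the first
letter to the end. Formally, a tape symbol is a pair of a mark indicator
and the current label, which is the empty word for an unlabeled clock. The
blank is the pair of zero and the empty word. These tapes are stationary,
so they define a switched multiperiodic process $S$.

Let $D_t$ be the longest label in $S_t$, possibly empty, and let $M_t$ be
its length. Let $U_t$ be the first letter of $D_t$, or a blank if $M_t=0$.
For $n\ge1$, we have $P(M_t=n)=w_n\prod_{k>n}(1-w_k)=p_n$. The active clocks
of levels at least $\max\{\lambda_t,j_0\}$ are the same at times $t-1$ and
$t$. Therefore
\begin{align}
  \label{Rotate}
  D_t=\sigma D_{t-1}\quad\text{whenever}\quad
  \max\{M_{t-1},M_t\}\ge\lambda_t.
\end{align}

\paragraph{Messages.}
At each time with $\lambda_t>0$, we issue a \emph{message} consisting of
\begin{align}
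  Y_{>j_0,t},\qquad \min\{M_t,\pi_{\lambda_t}\},\qquad
  \text{and, if $M_t<\lambda_t$, the word $D_t$.}
\end{align}
There are $2^{O(j)}$ possible messages with $\lambda_t=j$. So for an integer
$b=b(\alpha,A)$, we can fix a binary prefix code in which they have length
exactly $bj$. We consider only offsets with
$b\sum_{j>j_0}j\rho_j\le1/2$.

\paragraph{Buffer.}
At time $t$, the codeword, if any, joins a first-in first-out buffer. Then
one bit $B_t$ leaves the buffer. If there is no bit to leave, we call the
time \emph{idle} and let $B_t$ be a third symbol. Following Loynes
\cite{Loynes}, we define the stationary number of bits present just after
the arrival as
\begin{align}
  Q_t:=\sup_{s\le t}\Bigl(b\sum_{r=s}^t\lambda_r-(t-s)\Bigr).
\end{align}
By Theorem \ref{theoLoad} and the Borel--Cantelli lemma, the supremum is
attained. We have $Q_t=\max\{Q_{t-1}-1,0\}+b\lambda_t$, and $t$ is idle
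exactly when $Q_t=0$. If $[1,\ell]$ contains no idle time and $s\le1$
attains $Q_1$, then $b\sum_{r=s}^\ell\lambda_r-(\ell-s)=Q_\ell\ge1$. Summing
the bound of Theorem \ref{theoLoad} over $s$ gives
\begin{align}
  \label{Idle}
  P(\text{no time in $[1,\ell]$ is idle})=O(\ell^{-\infty}).
\end{align}
Thus $B_t$ is well defined by running the buffer from the last idle time.

\begin{definition}[coded process]
  The coded process is $X_t:=(\boole{\lambda_t>0},B_t,U_t)$.
\end{definition}

\begin{theorem}
  \label{theoCoded}
  The coded process takes at most $6(\#A+1)$ values, is stationary and
  mixing of all orders, and has zero entropy rate.
\end{theorem}
\begin{proof}
  It is a stationary coding of $S$, so Theorem \ref{theoMixing} applies.
  Given the marks, the symbols of level $j$ are determined by one label per
  clock. By Theorems \ref{theoRange} and \ref{theoEntropy},
  \begin{align}
    H(S_{j,[1,t]})\le H(Y_1^t)+Cj\mean R_{j,1}(t)=o(t).
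  \end{align}
  Hence every coding that uses finitely many levels and times has zero
  entropy rate. Such codings approximate $X_0$ in probability, so the
  entropy rate of $X$ is zero by Fano's inequality.
\end{proof}

The coding can be inverted locally. For $\ell\ge1$, let $D_t^{[\ell]}:=D_t$
if $M_t<\ell$, and let $D_t^{[\ell]}:=*$ otherwise.

\begin{lemma}
  \label{lemDecode}
  Outside an event of probability $O(\ell^{-\infty})$, the block
  $X_{t-2\ell}^{t+\ell}$ determines the message at time $t$, the number
  $\min\{M_t,10\ell\}$, and $D_t^{[\ell]}$. This remains true if, before
  coding, all letters of labels of some chosen lengths are replaced by a
  fixed letter.
\end{lemma}
\begin{proof}
  By (\ref{Idle}), we may assume that both $[t-2\ell,t-\ell]$ and
  $(t,t+\ell]$ contain an idle time. The bits sent between these times form
  complete codewords, and the first component of $X$ gives their arrival
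  times. So we know all messages issued in $(t-\ell,t]$. If one of them
  contains a word $D_s$, then the last such message determines $D_t$ by
  (\ref{Rotate}).

  Otherwise, by (\ref{Rotate}), the words $D_s$ for $s\in(t-\ell,t]$ are
  successive rotations of one word. In case (a), its length is known in
  advance. In case (b) with $10\ell<\pi_{j_0}$, the number
  $\min\{M_t,10\ell\}$ is $0$ if $U_t$ is blank and $10\ell$ if not. In case
  (b) with $10\ell\ge\pi_{j_0}$, we have $i(10\ell)>j_0$. A mark of level
  $i(10\ell)$ then occurs in $(t-\ell,t]$, except with probability at most
  $\exp(-\ell\rho_{i(10\ell)})=O(\ell^{-\infty})$, and the message issued
  at that time gives $\min\{M_t,10\ell\}$. Finally, if $M_t<\ell$, the
  letters $U_s$ spell out $D_t$. The argument does not use the law of the
  letters.
\end{proof}

\subsubsection{Curvature of the coded process}
\label{secCurvature}

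We now show that labels of length $m$ control the curvature at lag $m$, up
to a uniformly small error.

\begin{theorem}
  \label{theoCurvature}
  There is $C=C(\alpha,A)$ such that every coded process satisfies
  \begin{align}
    |c_m(X)-p_mH(\nu)|\le Cm^{5/\alpha-2}\quad\text{for all }m\ge1.
  \end{align}
\end{theorem}
\begin{proof}
  The left side is bounded, so we may assume that $m$ is large. Put
  $\ell:=\lceil m^{1/\alpha}\rceil$. Being negligible in $\ell$ is the same
  as being negligible in $m$. Call a label long if its length is at least
  $\ell$. Let $\tilde X$ be the coded process obtained after replacing all
  letters of long labels by a fixed letter. Define also the stationary
  process
  \begin{align}
    Z_t:=\bigl(Y_{>j_0,t},\ \min\{M_t,\pi_{\lambda_t}\},\ D_t^{[\ell]}\bigr),
  \end{align}
  which has $H(Z_0)<\infty$. The theorem follows from three estimates:
  \begin{align}
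    \label{StepA}
    c_m(X)&=p_mH(\nu)+c_m(\tilde X)+O(m^{-\infty}),\\
    \label{StepB}
    0\le c_m(\tilde X)&\le C\ell^2\max_{m/2\le n\le2m}c_n(Z)+O(m^{-\infty}),\\
    \label{StepC}
    c_n(Z)&\le C\ell^2m^{1/\alpha-2}\quad\text{for }m/2\le n\le2m.
  \end{align}

  \emph{Proof of (\ref{StepA}).} Let $t\in\{m-1,m,m+1\}$. Put
  $\Theta:=\min\{M_1,t\}\boole{M_1\ge\ell}$, and let $\Gamma$ be the prefix
  of $D_1$ of length $\Theta$. Outside a negligible event, $[-\ell,0]$
  contains an idle time and $\lambda_s<\ell$ for all $s\in[-\ell,t]$. Then
  no message in this range contains a long label, so the first two
  components of $X$ and $\tilde X$ agree on $[1,t]$. By (\ref{Rotate}),
  there are two possibilities. Either $M_s<\ell$ throughout $[1,t]$ and
  $X_1^t=\tilde X_1^t$, or one long label rotates throughout $[1,t]$ and
  $U_1^t$ is the periodic extension of $\Gamma$.

  Apply Lemma \ref{lemDecode} with $\lfloor m/4\rfloor$ in place of $\ell$
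  at time $2\lfloor m/4\rfloor+1$. It shows that each of $X_1^t$ and
  $\tilde X_1^t$ determines $\Theta$ outside a negligible event.
  Consequently, $X_1^t$ and $(\tilde X_1^t,\Gamma)$ determine each other
  outside a negligible event. Given $(\tilde X_1^t,\Theta)$, the letters of
  $\Gamma$ are independent with law $\nu$, since neither variable uses the
  letters of long labels. Lemma \ref{lemContinuity} yields
  \begin{align}
    H(X_1^t)=H(\tilde X_1^t)+H(\nu)\sum_{n\ge\ell}p_n\min\{t,n\}
    +O(m^{-\infty}).
  \end{align}
  Taking the curvature at $m$ gives (\ref{StepA}).

  \emph{Proof of (\ref{StepB}).} Variable $Z_s$ determines the message and
  the letter used by $\tilde X$ at time $s$. Let $\hat X_s$ be the estimate
  of $\tilde X_s$ obtained from $Z_{s-\ell}^s$ by starting with an empty
  buffer. The simulated buffer is never longer than the true one, so they
  agree from any true idle time on. By (\ref{Idle}),
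  $\hat X_0^m=\tilde X_0^m$ outside a negligible event. Split
  $Z_{-\ell}^m$ into
  \begin{align}
    Z':=Z_{-\ell}^{2\ell},\qquad W:=Z_{2\ell+1}^{m-\ell-1},\qquad
    Z'':=Z_{m-\ell}^m.
  \end{align}
  By Lemma \ref{lemDecode}, $\tilde X_1^{m-1}$ determines $W$ outside a
  negligible event. So Lemma \ref{lemContinuity} gives
  \begin{align}
    c_m(\tilde X)=I(\hat X_0;\hat X_m|\hat X_1^{m-1},W)+O(m^{-\infty}).
  \end{align}
  For $r:=\lfloor m/2\rfloor$, the block $\hat X_0^r$ is a function of
  $(Z',W)$ and $\hat X_{r+1}^m$ is a function of $(W,Z'')$. By the chain
  rule and data processing,
  \begin{align}
    I(\hat X_0;\hat X_m|\hat X_1^{m-1},W)
    &\le I(\hat X_0^r;\hat X_{r+1}^m|W)\le I(Z';Z''|W)\nonumber\\
    &=\sum_{s=-\ell}^{2\ell}\ \sum_{s'=m-\ell}^mc_{s'-s}(Z).
  \end{align}
  This proves (\ref{StepB}).

  \emph{Proof of (\ref{StepC}).} Let $t\le2m+1$. Put
  $\Lambda_t:=\max_{1\le s\le t}\lambda_s$ and $q:=P(M_1\ge\ell)$. Let
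  $\Phi(j)$ be the entropy of $\min\{M_1,\pi_j\}$ given the event
  $M_1\ge\ell$, or zero if $q=0$. Function $\Phi$ is nondecreasing,
  $\Phi(0)=0$, and $\Phi(\ell)\le C\ell$.

  Condition on a value $y$ of $Y_{>j_0,[1,t]}$. It determines which times
  share a clock at each level above $j_0$, and the labels of distinct
  clocks remain independent. Suppose first that $\Lambda_t\le\ell$. Then
  the active clocks that can carry long labels do not change during
  $[1,t]$. The event $M_1\ge\ell$ has probability $q$ and is visible in
  $Z_1^t$. On this event, $Z_1^t$ is equivalent to
  $\min\{M_1,\pi_{\Lambda_t}\}$.

  On the complementary event, $Z_1^t$ is equivalent to $D_1^t$. This block
  reveals the label, or its absence, of exactly those visited clocks that
  have no labeled ancestor. Reveal them level by level from the top. For
  $k<\ell$, a visited clock of level $j_0+k$ has no labeled ancestor with
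  probability $\prod_{k<k'<\ell}(1-w_{k'})$, and it then contributes entropy
  $H_2(w_k)+w_kkH(\nu)$. Therefore
  \begin{align}
    \label{Conditional}
    H(Z_1^t|Y_{>j_0,[1,t]}=y)=H_2(q)+q\Phi(\min\{\Lambda_t,\ell\})
    +\sum_{k=1}^{\ell-1}a_kR_{j_0+k,1}(t),
  \end{align}
  where the numbers $a_k\in[0,C\ell]$ depend on neither $t$ nor $y$.

  If $\Lambda_t>\ell$, both sides of (\ref{Conditional}) are at most
  $Ct(\Lambda_t+\ell^2)$. The expectation of this bound over that event is
  at most $Ct^2\sum_{j>\ell}(j+\ell^2)\rho_j$, which is negligible. Hence
  \begin{align}
    H(Z_1^t)={}&H(Y_{>j_0,[1,t]})+H_2(q)
    +\sum_{k=1}^{\ell-1}a_k\mean R_{j_0+k,1}(t)\nonumber\\
    &+q\sum_{j=1}^\ell(\Phi(j)-\Phi(j-1))P(\Lambda_t\ge j)+O(m^{-\infty}).
  \end{align}

  We take the curvature at $t=n$ term by term. Since
  $H_2(\rho_j)\le Cj2^{-\alpha j}$, the first term contributes at most
  $Cn^{1/\alpha-2}\log^2n$ by (\ref{PlainCurvature}). The sum over $k$
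  contributes at most $C\ell^2n^{1/\alpha-2}$ by Theorem \ref{theoRange} and
  (\ref{Gap}). By inclusion and exclusion, the curvature of
  $P(\Lambda_t\ge j)$ equals
  \begin{align}
    P(\lambda_0\ge j,\ \lambda_n\ge j,\ \lambda_s<j\text{ for }0<s<n).
  \end{align}
  If $\max\{j,j_0+1\}\ge i(n)$, the events $\lambda_s\ge j$ are independent
  for $0\le s\le n$, so this probability has the form
  $x^2(1-x)^{n-1}\le4/n^2$. Otherwise it requires that no mark of level
  $i(n)$ occur in $(0,n)$, which is negligible. Thus the sum over $j$
  contributes at most $C\ell/n^2$, and (\ref{StepC}) follows.
\end{proof}

\subsection{Examples}

\subsubsection{Zipf marginals}

Our first example is explicit and needs no coding. For $\alpha>1$, put
\begin{align}
  z_k:=\frac{k^{-\alpha}}{\zeta(\alpha)},\qquad
  k_j:=\lceil2^{\alpha j/(\alpha-1)}\rceil,\qquad
  F_j:=\sum_{k\le k_j}z_k,\qquad j\ge0.
\end{align}
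Consider plain tapes with laws
\begin{align}
  \label{ZipfTapes}
  \nu_j(0):=\frac{F_{j-1}}{F_j},\qquad
  \nu_j(k):=\frac{z_k}{F_j}\quad\text{for }k_{j-1}<k\le k_j.
\end{align}
Then $\rho_j\asymp2^{-\alpha j}$ and $H(\nu_j)\le Cj2^{-\alpha j}$. We output
the largest symbol read,
\begin{align}
  K_t:=\max\{1,S_{1,t},S_{2,t},\ldots\}.
\end{align}

\begin{theorem}
  \label{theoZipf}
  For $\pi_j=\lceil2^{(\alpha+1)j}\rceil$, the process
  $(K_t)_{t\in\mathbb Z}$ is stationary and mixing of all orders, at the
  rate given in Theorem \ref{theoMixing}. For $t\ge2$, it satisfies
  \begin{align}
    P(K_0=k)=z_k,\qquad \mean V_t\asymp t^{1/\alpha},\qquad
    C^{-1}t^{1/\alpha}\le H(K_1^t)\le Ct^{1/\alpha}\log^2t.
  \end{align}
\end{theorem}
\begin{proof}
  Stationarity and mixing are inherited from $S$. The symbols read at one
  time are independent. So $P(K_0=1)=F_0=z_1$, and
  $P(K_0=k)=\nu_j(k)\prod_{n>j}\nu_n(0)=z_k$ for $k_{j-1}<k\le k_j$. By
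  Theorem \ref{theoEntropy}, $S$ has zero entropy rate and
  $c_m(S)\le Cm^{1/\alpha-2}\log^2(2m)$. The upper bound on
  $H(K_1^t)\le H(S_1^t)$ follows from (\ref{Represent}). As in \cite{Multi},
  the union bound gives $\mean V_t\le\sum_k\min\{1,tz_k\}\le Ct^{1/\alpha}$.

  For the lower bounds, choose $j$ with $k_j\asymp t^{1/\alpha}$, that is,
  $2^{\alpha j}\asymp t^{1-1/\alpha}$. Fix $k\in(k_{j-1},k_j]$ and let $T$
  count the occurrences of $k$ in $K_1^t$. Then $\mean T=tz_k\asymp1$, and
  $T$ is at most the number of $s\le t$ with $S_{j,s}=k$. Distinct cells
  hold independent symbols. By Theorem \ref{theoOccupation}, the expected
  number of pairs $s<s'\le t$ that read the same cell of level $j$ is at
  most $t\mean L_{j,\infty}(t)/\pi_j\le Ct2^{(\alpha+1)j}/\pi_j$. Hence
  \begin{align}
    \mean T^2\le t^2\nu_j(k)^2+t\nu_j(k)\bigl(1+C2^{(\alpha+1)j}/\pi_j\bigr).
  \end{align}
  We use $P(T>0)\ge(\mean T)^2/\mean T^2$ and sum over $k$ to obtain
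  \begin{align}
    \label{HeapsLower}
    \mean V_t\ge\frac{t^{1/\alpha}}{C(1+2^{(\alpha+1)j}/\pi_j)}.
  \end{align}
  This holds for any admissible periods. For the present ones, it gives
  $\mean V_t\asymp t^{1/\alpha}$.

  Finally, given $Y_1^t$, we know which cell supplies each token $K_s>1$.
  There are at least $V_t-1$ such cells, and their symbols are
  conditionally independent. The conditional entropy of each symbol is
  bounded away from zero, because $k_j-k_{j-1}\ge2$ and
  $z_{k+1}\ge2^{-\alpha}z_k$. Thus $H(K_1^t)\ge(\mean V_t-1)/C$. Together
  with $H(K_1)>0$, this proves the lower bound on the entropy.
\end{proof}

\subsubsection{Prescribed block entropy}

We can now prove the main result.

\begin{theorem}
  \label{theoExact}
  Let $f$ be a nondecreasing sequence with $f(0)=0$ such that
  $c_m(f)\ge\kappa m^{\epsilon-2}$ for some $\kappa,\epsilon>0$ and all
  $m\ge1$. Then there is a stationary process $(X_t)_{t\in\mathbb Z}$ over a
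  finite alphabet, mixing of all orders, such that $H(X_1^t)=f(t)$ for all
  $t\ge1$.
\end{theorem}
\begin{proof}
  Write $c_m:=c_m(f)$. By (\ref{Represent}), $\sum_mc_m<\infty$. Fix an
  integer $\alpha\ge2$ with $5/\alpha<\epsilon$. For a coded process $X$,
  define the errors and their relative size,
  \begin{align}
    e_m:=c_m(X)-p_mH(\nu),\qquad \|e\|:=\sup_m\frac{|e_m|}{c_m}.
  \end{align}
  Theorem \ref{theoCurvature} gives
  $|e_m|/c_m\le C\kappa^{-1}m^{5/\alpha-\epsilon}$. So for a fixed alphabet
  $A$, we can make $\|e\|$ small by making finitely many $e_m$ small.

  Fix $m$ and let $j_0\to\infty$. With probability tending to one,
  uniformly in $(p_n)$ and $\nu$, all times in $[0,m]$ are idle. Indeed,
  this holds if $[-\ell,0]$ contains an idle time and $[-\ell,m]$ contains
  no mark above level $j_0$, and we may first choose $\ell$ by (\ref{Idle}).
  On this event, the first two components of $X_0^m$ are constant and
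  $U_0^m$ is the periodic extension of $D_0$, or is blank if $D_0$ is empty.

  Let $\mathcal X:=\prod_{m\ge1}[0,2c_m]$, with the product topology. For
  $x\in\mathcal X$, we build finitely many coded processes.

  \emph{Large lags.} Let $\nu$ be uniform on $A=\{0,1\}$, and put
  $N:=\pi_{j_0}$. Use case (b) with $p_n=x_n$ for $n>N$ and the remaining
  mass at $0$. As $j_0\to\infty$, we have $p_0\ge1-2\sum_{n>N}c_n\to1$. So
  for a fixed $m$, we have $c_m(X)\le H(X_0)\to0$ and eventually $p_m=0$,
  uniformly in $x$. Fix $j_0$ such that $p_0\ge1/2$ and $\|e\|\le1/2$ for all
  $x\in\mathcal X$. This also fixes $N$.

  \emph{Small lags.} For each $n\le N$, take an alphabet $A$ with
  $\log\#A\ge2c_n$. Entropy increases strictly along the segment from a
  point mass to the uniform law. So we can choose $\nu$ continuously in
  $x_n$ with $H(\nu)=x_n$. Use case (a) with $p_n=1$ and a separate offset.
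  A periodically repeated word of $n$ independent letters has block entropy
  $H(\nu)\min\{t,n\}$. Hence, by Lemma \ref{lemContinuity}, each $e_m$ tends
  to zero as the offset grows, uniformly in $x_n$. Fix the offset so that
  $\|e\|\le1/(2N)$ for all $x$.

  Let $X^{(x)}$ be the independent product of these $N+1$ processes. By
  Theorem \ref{theoCoded}, it is mixing of all orders, has zero entropy
  rate, and takes values in a finite alphabet that does not depend on $x$.
  Curvatures of independent processes add up, so
  \begin{align}
    c_m(X^{(x)})=x_m+E_m(x),\qquad |E_m(x)|\le c_m.
  \end{align}

  Each $E_m$ is continuous on $\mathcal X$. To see this, let $x$ converge
  coordinatewise. In the small lag components, the laws $\nu$ converge. In
  the large lag component, $(w_n)_{n\ge1}$ converges in $\ell^1$, since
  $w_n\le4c_n$. The law of the marks is fixed. So in each component the law
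  of $S_{-\ell}^m$ converges in total variation for every $\ell$. By
  (\ref{Idle}), $X_0^m$ is a fixed function of that block outside an event
  of probability $O(\ell^{-\infty})$, uniformly in $x$. Hence the law of
  $X_0^m$ converges, and so do its entropies.

  Thus $x\mapsto(c_m-E_m(x))_{m\ge1}$ is a continuous map of $\mathcal X$
  into itself. By the Schauder--Tychonoff theorem \cite{Tychonoff}, a
  continuous self-map of a nonempty compact convex subset of a Hausdorff
  locally convex space has a fixed point. At a fixed point,
  $c_m(X^{(x)})=c_m$ for all $m$. By (\ref{Represent}), the block entropy of
  $X^{(x)}$ is $f(t)-ht$, where $h=\lim_tf(t)/t$. If $h>0$, we append an
  independent memoryless source of entropy $h$ over a finite alphabet.
\end{proof}

For $f(t)=at^\beta$ with $a>0$ and $\beta\in(0,1)$, we have
\begin{align}
  \label{PowerCurvature}
  c_m(f)\ge a\beta(1-\beta)(m+1)^{\beta-2}.
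\end{align}
So Theorem \ref{theoExact} applies with $\epsilon=\beta$.

\subsubsection{The three laws together}

The last example retains all three exponents in (\ref{Old}), while being
mixing and obeying Hilberg's law exactly.

\begin{theorem}
  \label{theoAll}
  For every $\alpha>1$ and all sufficiently large $a$, there is a stationary
  process $(K_t)_{t\in\mathbb Z}$ over the natural numbers, mixing of all
  orders, such that
  \begin{align}
    P(K_0=k)=k^{-\alpha+o(1)},\qquad \mean V_t=t^{1/\alpha+o(1)},\qquad
    H(K_1^t)=at^{1/\alpha}\ \text{ for all }t.
  \end{align}
\end{theorem}
\begin{proof}
  Let $S$ be the plain process with laws (\ref{ZipfTapes}) and nondecreasing
  periods $\pi_j\asymp2^{(\alpha+1)j}/j^3$. By Theorem \ref{theoEntropy}, it
  has zero entropy rate and $c_m(S)\le Cm^{1/\alpha-2}$. By
  (\ref{PowerCurvature}), for large $a$ the sequence
  $f(t):=at^{1/\alpha}-H(S_1^t)$ satisfies (\ref{Condition}). It is
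  nondecreasing because it is concave and $f(t)/t\to0$. Take the process $X$
  of Theorem \ref{theoExact} for this $f$, independent of $S$. Number the
  values of $(S_t,X_t)$ in the order of nonincreasing probability
  $q_1\ge q_2\ge\ldots$, and let $K_t$ be the resulting number. This process
  is mixing of all orders and has block entropy $at^{1/\alpha}$.

  For $1/\alpha<s\le1$, independence of the levels gives
  \begin{align}
    \sum_kq_k^s\le C\prod_j\Bigl(1+\sum_{k_{j-1}<k\le k_j}\nu_j(k)^s\Bigr)
    =:C_s<\infty.
  \end{align}
  Hence $q_k\le(C_s/k)^{1/s}$ and
  $\mean V_t\le\sum_k\min\{1,tq_k\}\le C_st^s$. Conversely, consider the $k$
  values in which $X_t$ is its most probable letter and $S_t$ has a single
  non-blank symbol, one of $2,\ldots,k+1$. Each has probability at least
  $k^{-\alpha}/C$, so $q_k\ge k^{-\alpha}/C$. Finally, the largest symbol of
  $S_t$ is a function of $K_t$. So (\ref{HeapsLower}) gives
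  $\mean V_t\ge t^{1/\alpha}/(C\log^3t)$ for $t\ge2$.
\end{proof}

\section{Conclusion}
\label{secConclusion}

Letting rare symbols switch between copies of a periodic mechanism removes
the obstacle to mixing in multiperiodic processes and preserves their power
laws. This answers the question of \cite{Multi}. The switching also
contributes so little curvature that the block entropy can be prescribed
exactly. In particular, the identity $H(X_1^t)=t^\beta$ is compatible with a
finite alphabet and mixing of all orders.

Several questions remain. The alphabet in Theorem \ref{theoExact} depends on
$f$ and may be large, and we do not know whether $t^\beta$ is the block
entropy of a binary mixing process. The parameters in that theorem come from
a fixed point argument, so it does not supply an explicit sampler as Theorem
\ref{theoZipf} does. Lastly, condition (\ref{Condition}) is sufficient but
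is not a characterization. Our method does not cover the boundary case
$\epsilon=0$ or sublinear sequences whose curvature vanishes at some lags.

\end{document}
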